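# A Short Proof of the Cost Threshold for Exponential GUBS in Finite SSPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The eGUBS criterion weighs probability-to-goal against an exponential utility of cost in Stochastic Shortest Path problems with dead ends. Freire, Delgado, and Reis (2019) gave an explicit accumulated cost $C_{max}$ from which a stationary policy is optimal, and deduced that an optimal policy can be stored finitely. Their argument first needs a lexicographically optimal policy, which they seek by value iteration. We show that this construction can be dropped: it is enough to maximize two sums over the finite set of stationary policies and to change one action. For finite state and action sets, positive costs, a negative risk factor and a positive goal reward, we give: (*i*) a short, self-contained proof of the threshold theorem, with the same $C_{max}$ and against all history-dependent randomized policies; (*ii*) lexicographic optimality as a consequence of that proof; and (*iii*) a finite representation of an optimal policy for arbitrary positive real costs.

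## 1 Introduction

When a Stochastic Shortest Path problem (SSP) has unavoidable dead ends, a planner must decide how much probability-to-goal a saving in cost is worth. Dual criteria put probability first and use cost to break ties (Kolobov, Mausam, and Weld 2012; Teichteil-Königsbuch 2012). The GUBS criterion (Freire and Delgado 2017) combines the two in one expected utility. Its optimal actions may then depend on the cost already paid.

Freire, Delgado, and Reis (2019), henceforth FDR, studied the case of exponential utility, called eGUBS. Their main result, Theorem 4, says that a lexicographically optimal stationary policy is eGUBS-optimal once the accumulated cost reaches an explicit value $C_{max}$. Their Theorem 6 deduces a finite optimal policy for rational costs. Similar thresholds are known for sums of discounted criteria (Feinberg and Shwartz 1994), one-switch utilities (Liu and Koenig 2008) and conditional expected rewards (Baier et al. 2017).

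The formula for $C_{max}$ comes from a brief look-ahead calculation. The work lies in three facts that the calculation needs:

1. One stationary policy is lexicographically optimal at all states simultaneously.
2. Any action that looks better for the exponential utility strictly loses probability-to-goal.
3. A policy that look-ahead cannot improve is optimal.

FDR address the first by a coupled value iteration and a sketched contraction argument, and use the other two without proof. That iteration can return the wrong policy (Section 5). Complete arguments for related lexicographic objectives work in stages: solve the reachability problem, prune the model, solve a second problem, and show that the resulting policy does not stall in a loop (Busatto-Gaston et al. 2023). Baier et al. (2017) collapse end components beforehand.

In this paper we reverse the order of the argument. We take a stationary policy with the best pair of summed values, which exists because there are finitely many. A change of one action gives the signs of its look-ahead gains, and these signs give the threshold. Lexicographic optimality comes last, by letting the accumulated cost tend to infinity. The proof needs no fixed-point theorem, value iteration, pruned model or end components, and it assumes no result about optimal policies in Markov decision processes. Throughout, the SSP is finite, costs are positive, the risk factor is negative and the goal reward is positive.

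The individual tools have precedents. Policy improvement is due to Howard (1960), and Miller and Veinott (1969) use it lexicographically. For discounted problems, the effect of changing one action is described by Mansour and Singh (1999) and by the line theorem of Dadashi et al. (2019). Bounding all policies by a nonnegative excessive function is the method of Blackwell (1967). The look-ahead calculation and the backward recursion are those of FDR. Our contribution is to apply one switching identity to the discounted and undiscounted values together, so that it replaces the whole preliminary construction. Our comparison is with the text of FDR; we have not examined the proofs in the later journal treatment (Crispino, Freire, and Delgado 2023).

## 2 Stochastic Shortest Path Problem

An SSP $\langle \mathcal S,\mathcal A,P,c,\mathcal G\rangle$ has finite sets of states and actions, and goal states $\mathcal G\subseteq\mathcal S$. In a state $s\notin\mathcal G$, action $a$ costs $c(s,a)>0$ and leads to $s'$ with probability $P(s,a,s')$. Let $s_t$ be the state at time $t$, let $C_t$ be the cost of the first $t$ steps, and let $\tau\le\infty$ be the first time at a goal. Both $s_t$ and $C_t$ stay constant from time $\tau$ on. No assumption is made about reaching the goal.

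A *policy* may randomize and use the entire history. A *stationary policy* is a map $\mathcal S\setminus\mathcal G\to\mathcal A$.

### 2.1 Probability-to-Goal and Exponential Utility

Fix a risk factor $\lambda<0$. For $\theta\in\{0,\lambda\}$ and any policy $\pi$, let

$$V_\theta^\pi(s)=\mathrm E^\pi\big[e^{\theta C_\tau}\,\mathbf 1_{\{\tau<\infty\}}\mid s_0=s\big].$$

Thus $V_0^\pi$ is the probability-to-goal, written $P_G^\pi$ by FDR, and $V_\lambda^\pi$ is the expected exponential utility. Both lie in $[0,1]$ and equal $1$ on $\mathcal G$.

### 2.2 The eGUBS Criterion

**Definition 1 (The eGUBS criterion).** *Fix a goal reward $K_g>0$. The value of a policy $\pi$ from state $s$, when a cost $C\in\mathbb R$ has already been paid, is*

$$V^\pi(s,C)=\lim_{t\to\infty}\mathrm E^\pi\big[e^{\lambda(C+C_t)}+K_g\mathbf 1_{\{\tau\le t\}}\mid s_0=s\big].$$

*The policy is optimal from $(s,C)$ if no policy has a larger value there.*

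A run that never reaches a goal has $C_t\to\infty$. Bounded convergence therefore gives

$$V^\pi(s,C)=e^{\lambda C}V_\lambda^\pi(s)+K_gV_0^\pi(s).\tag{1}$$

## 3 Exponential GUBS

We order pairs of real numbers lexicographically: the first coordinate decides, and the second breaks ties.

**Definition 2 (Score and Gains).** *The score of a stationary policy $\pi$ is the pair*

$$\Big(\sum_{x\in\mathcal S}V_0^\pi(x),\ \sum_{x\in\mathcal S}V_\lambda^\pi(x)\Big).$$

*For $s\notin\mathcal G$, $a\in\mathcal A$ and $\theta\in\{0,\lambda\}$, its gains are*

$$\Delta_\theta(s,a)=e^{\theta c(s,a)}\sum_{s'}P(s,a,s')V_\theta^\pi(s')-V_\theta^\pi(s).$$

*The pair $(s,a)$ is improving for $\pi$ if $(\Delta_0(s,a),\Delta_\lambda(s,a))>(0,0)$.*

**Lemma 1 (Single Switch).** *Let $(s,a)$ be improving for a stationary policy $\pi$. Let $\sigma$ choose $a$ at $s$ and agree with $\pi$ elsewhere. Then $\sigma$ has a larger score than $\pi$.*

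*Proof.* For $\theta\in\{0,\lambda\}$, put $d_\theta=V_\theta^\sigma(s)-V_\theta^\pi(s)$. The two policies act identically until the first time $\rho\ge0$ at which the state is $s$. The Markov property at $\rho$ gives, for every state $x$,

$$V_\theta^\sigma(x)=V_\theta^\pi(x)+h_\theta(x)\,d_\theta,\qquad h_\theta(x)=\mathrm E\big[e^{\theta C_\rho}\mathbf 1_{\{\rho<\infty\}}\mid s_0=x\big].\tag{2}$$

Substitute (2) into the right side of $V_\theta^\sigma(s)=e^{\theta c(s,a)}\sum_{s'}P(s,a,s')V_\theta^\sigma(s')$ to get

$$\Delta_\theta(s,a)=(1-r_\theta)\,d_\theta,\qquad r_\theta=e^{\theta c(s,a)}\sum_{s'}P(s,a,s')h_\theta(s').\tag{3}$$

Here $r_\lambda\le r_0\le1$, and $r_0$ is the probability that $\sigma$ returns to $s$.

If $r_0=1$, then $\sigma$ returns to $s$ forever, so $V_\theta^\sigma(s)=0$ and $d_\theta\le0$. By (3), neither gain is positive, contrary to the hypothesis. Hence $r_\lambda\le r_0<1$, and each $d_\theta$ has the sign of $\Delta_\theta(s,a)$. Now sum (2) over $x$. Since $h_\theta\ge0$ and $h_\theta(s)=1$, each coordinate of the score changes by an amount with the sign of the corresponding gain. □

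**Theorem 1 ($C_{max}$ and the Optimal Stationary Policy).** *In a finite SSP with positive costs, $\lambda<0$ and $K_g>0$, some stationary policy has no improving pair. Let $\pi^*$ be any such policy, with gains $\Delta_0$ and $\Delta_\lambda$. Let $\mathcal X=\{(s,a):\Delta_\lambda(s,a)>0\}$ and*

$$C_{max}=\max_{(s,a)\in\mathcal X}W(s,a),\qquad W(s,a)=-\frac1\lambda\log\frac{\Delta_\lambda(s,a)}{-K_g\,\Delta_0(s,a)},$$

*with $C_{max}=-\infty$ if $\mathcal X$ is empty. Then every $W(s,a)$ with $(s,a)\in\mathcal X$ is a real number, and:*

*(i) $\pi^*$ is optimal from $(s,C)$ for all states $s$ if and only if $C\ge C_{max}$;*

*(ii) for every policy $\pi$ and state $s$ we have $V_0^{\pi^*}(s)\ge V_0^\pi(s)$, and if equality holds then $V_\lambda^{\pi^*}(s)\ge V_\lambda^\pi(s)$.*

*Proof.* There are finitely many stationary policies. By Lemma 1, one with the largest score has no improving pair. Having no improving pair means that $\Delta_0\le0$ everywhere and $\Delta_0<0$ on $\mathcal X$, so $W$ is well defined on $\mathcal X$.

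(*i*) Write $f=V^{\pi^*}$. By (1), for $s\notin\mathcal G$,

$$\sum_{s'}P(s,a,s')f\big(s',C+c(s,a)\big)-f(s,C)=e^{\lambda C}\Delta_\lambda(s,a)+K_g\Delta_0(s,a).\tag{4}$$

The right side is positive exactly when $(s,a)\in\mathcal X$ and $C<W(s,a)$. So if $C<C_{max}$, there is a pair $(s,a)$ for which playing $a$ once and then following $\pi^*$ beats $\pi^*$ from $(s,C)$.

If $C\ge C_{max}$, then (4) is nonpositive at every step of every run, because accumulated cost never decreases. Hence $\mathrm E^\pi[f(s_t,C+C_t)]$ is nonincreasing in $t$ for every policy $\pi$. Since $f\ge0$, and $f(g,C')=e^{\lambda C'}+K_g$ at every goal $g$, starting from $s$ we obtain

$$f(s,C)\ \ge\ \mathrm E^\pi\big[f(s_t,C+C_t)\big]\ \ge\ \mathrm E^\pi\big[(e^{\lambda(C+C_\tau)}+K_g)\mathbf 1_{\{\tau\le t\}}\big].$$

As $t\to\infty$, the last term increases to $V^\pi(s,C)$.

(*ii*) Fix $\pi$ and $s$. By (*i*) and (1), for all $C\ge C_{max}$,

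$$K_g\big(V_0^{\pi^*}(s)-V_0^\pi(s)\big)+e^{\lambda C}\big(V_\lambda^{\pi^*}(s)-V_\lambda^\pi(s)\big)\ge0.\tag{5}$$

Letting $C\to\infty$ shows that the first difference is nonnegative. If it is zero, (5) shows that the second is nonnegative. □

This proves Theorem 4 of FDR in full. Their $\mathcal X$ and $W$ are the ones above with the gains written out. They allow any stationary policy that maximizes $V_0$ and then $V_\lambda$. By (*ii*), every such policy has the same two value functions as $\pi^*$, so it has the same gains and Theorem 1 applies to it.

Conversely, any policy that is optimal from $(s,C)$ with $C>C_{max}$ has the same two values at $s$ as $\pi^*$. Indeed, the left side of (5) is then an affine function of $e^{\lambda C}$ that is nonnegative on an interval and zero at an interior point, so it vanishes identically.

## 4 An Exact Algorithm for the eGUBS Criterion

The proof of Theorem 1 is now complete. In this section we keep its assumptions and derive the computation of $\pi^*$ and the finite representation.

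### 4.1 Finding the Stationary Policy

Start with any stationary policy and, while an improving pair exists, make that switch. By Lemma 1 no policy is repeated. In exact arithmetic the procedure therefore stops after fewer than $|\mathcal A|^{|\mathcal S|}$ switches, at a policy to which Theorem 1 applies.

Each policy $\pi$ is evaluated by linear algebra. Its values are $1$ on $\mathcal G$ and $0$ at states from which it has no path to $\mathcal G$. On the remaining states they solve the equations $\Delta_\theta(s,\pi(s))=0$. The solution is unique because the chain leaves the set of these states with probability one.

### 4.2 Finite Representation

**Definition 3 (Backward Recursion).** *Fix a real number $B\ge C_{max}$. If $C\ge B$ or $s\in\mathcal G$, let $F(s,C)=V^{\pi^*}(s,C)$. Otherwise let*

$$F(s,C)=\max_{a\in\mathcal A}\sum_{s'}P(s,a,s')F\big(s',C+c(s,a)\big).\tag{6}$$

*The policy $\pi_B$ chooses a maximizer in (6) while the accumulated cost is below $B$, and follows $\pi^*$ afterwards.*

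The recursion terminates because each step adds at least $c_{min}=\min_{s\notin\mathcal G,\,a}c(s,a)>0$ to $C$.

**Theorem 2 (Finite Optimal Policy).** *Under the assumptions of Theorem 1, $\pi_B$ is optimal from every $(s,C)$ and has value $F(s,C)$. From initial cost $0$, it is specified by $\pi^*$ and a finite table of actions.*

*Proof.* We prove the first claim for $C\ge B-n\,c_{min}$ by induction on $n$. It is trivial at goals, and for $C\ge B$ it is Theorem 1. Otherwise, condition on the first action $a$ and the next state $s'$. By induction, the continuation of any policy has value at most $F(s',C+c(s,a))$, and the continuation of $\pi_B$ attains this value. Averaging and using (6) proves the claim.

The table needs an entry only for each state and each sum of step costs below $B$. Such a sum has fewer than $B/c_{min}$ terms, drawn from a finite set, so there are finitely many. □

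Theorem 6 of FDR is the case in which all costs are multiples of a rational $\eta>0$. Take $B$ to be the least multiple of $\eta$ exceeding $\max\{C_{max},0\}$. The reachable costs below $B$ then lie in $\{0,\eta,\dots,B-\eta\}$. On this grid, (6) is the backward pass of their eGUBS-VI algorithm initialized with $\pi^*$, which stores the probability and exponential parts of $F$ separately.

## 5 An Example

Let $e^\lambda=1/2$ and $K_g=1$, with states $s,y,z$ and a goal $g$. Every action at $y$ costs $1$ and leads to $g$ or back to $y$ with equal probability, so $(V_0(y),V_\lambda(y))=(1,1/3)$. Every action at the dead end $z$ costs $1$ and stays at $z$. The choices at $s$ are listed below. The fourth column gives the values of the stationary policy making that choice, and the fifth gives the gains relative to *ferry*.

| Action | Cost | Outcome | $(V_0(s),V_\lambda(s))$ | $(\Delta_0,\Delta_\lambda)$ |
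|---|---|---|---|---|
| wait | 1 | $s$ | $(0,\,0)$ | $(0,\,-1/24)$ |
| walk | 4 | $g$ | $(1,\,1/16)$ | $(0,\,-1/48)$ |
| ferry | 2 | $y$ | $(1,\,1/12)$ | $(0,\,0)$ |
| swim | 1 | $g$ with probability $3/4$, else $z$ | $(3/4,\,3/8)$ | $(-1/4,\,7/24)$ |

No pair is improving for *ferry*, so it is $\pi^*$, and $C_{max}=\log_2(7/6)$. At $C=0$, swimming is better, with value $9/8$ against $13/12$.

The action *wait* shows the obstacle that any proof must handle. It has $\Delta_0=0$, yet switching to it destroys all probability-to-goal. In our proof this is just the case $r_0=1$ of Lemma 1.

The example also shows why the value iteration of FDR (their Algorithm 1) does not supply $\pi^*$. Its probability update is the identity at $z$, so it is not a contraction. Moreover, each sweep maximizes $V_\lambda$ only over the actions that are best for the current probability estimates. After $n$ sweeps the estimate at $y$ is $1-2^{-n}$, while *walk* gives probability $1$. Thus *ferry* is never admitted, and in exact arithmetic the algorithm returns *walk* for every tolerance. The defect concerns only this construction of $\pi^*$: Theorems 4 and 6 of FDR are true, as shown above.

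## 6 Conclusion

For finite SSPs with positive costs, $\lambda<0$ and $K_g>0$, the eGUBS threshold theorem follows from a maximum over a finite set, the switching identity (3) and the look-ahead identity (4). The same steps give lexicographic optimality and a terminating procedure for the stationary policy, and backward induction then gives a finite optimal policy for positive real costs. We make no claim that the number of switches or the size of the table is polynomial.
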